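# Programmatic reinforcement learning under small perturbations: the case of stochastic gridworlds

Claude

*Autonomous unpublished manuscript*

We study the synthesis of small programs as policies for Markov decision processes (MDPs) written in the PRISM syntax. Size bounds were known for deterministic planar gridworlds, after relaxing the grid to a continuum. We treat discrete stochastic gridworlds of any fixed dimension, with linear predicates, finite control and rewards. Our main result is an algorithm that constructs a decision tree earning, up to $\varepsilon$, whatever any policy can guarantee against an adversary who nudges the agent with probability $\delta$ per step. The tree size and the running time are polynomial in $1/\delta$ and only polylogarithmic in the grid size, the horizon and $1/\varepsilon$. We assume no smoothness, controllability or planarity. When nudges are part of the model, as in windy gridworlds and robust MDPs, we obtain small $\varepsilon$-optimal trees at every nudge probability away from $O(1/\varepsilon)$ critical values. We also show that the perturbation is necessary.

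CCS Concepts: • **Computing methodologies** → **Planning under uncertainty**; • **Software and its engineering** → **Automatic programming**.

Additional Key Words and Phrases: Programmatic policies, Decision trees, Robust MDPs, Gridworld, PRISM

## 1 INTRODUCTION

A policy written as a short program can be inspected and verified [1]. Environments are often short programs too: a few lines of PRISM [9] describe an MDP with exponentially many states. Shabadi [15] asked for algorithms that turn the second kind of program into the first, with bounds on the size of the result. For a continuous relaxation of deterministic planar gridworlds with $k$ regions and coordinates of magnitude $D$, that work gives programs of size $O(k^4pD\log D)$, where $p$ counts the turns of the path. The theory was developed further by Shabadi, Fijalkow and Matricon [16], and small decision trees are also known for deterministic mazes [12]. The argument of [15, 16] rests on the fact that a shortest planar path does not cross itself. It has no counterpart for random trajectories, and stochastic environments were left open. Some restriction is needed, since general succinct MDPs have no small optimal policies unless the polynomial hierarchy collapses [10].

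Methods for compressing stochastic systems give partial answers. Building on Markov chain approximation [8], Zhang and Gurvich [20] round lattice MDPs to a nonuniform grid. Under smoothness assumptions they reduce $N$ states to about $\sqrt N$. Approximation schemes that are polylogarithmic in the number of states exist for scalar convex or monotone problems, in time polynomial in the horizon [6]. Robustness is known to make finite abstractions complete for control synthesis [11]. Closest in spirit to our work, Soloveichik [17] simulates robust chemical reaction networks in time polylogarithmic in the molecular count. Those networks have no controller, and the cost is linear in the simulated time.

We show that, in fixed dimension, robustness is enough for succinct policies. Whatever performance survives a slight disturbance can be achieved by a decision tree that is polylogarithmic in both the grid size and the horizon. The tree is computed directly from the text of the MDP. The environment may contain one-way regions, traps, corridors one cell wide and spirals with exponentially many turns.

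## 2 PLANNING IN A STOCHASTIC GRIDWORLD

A state consists of a control state $q$ from a finite set and a point $x\in\{0,\dots,n\}^d$. Guards are Boolean combinations of tests on $q$ and linear predicates such as `2*x - y >= 100000`. A command pays a reward in $[0,1]$, then randomly changes $q$ and adds a constant vector to $x$. The agent maximizes its expected discounted reward, normalized to $[0,1]$.

The grid size $n$, the constant terms of predicates, the probabilities and the discount factor $\gamma$ are written in binary. Both the state space and the horizon $1/(1-\gamma)$ can therefore be exponential. We write $D$ for a bound on the coefficients of variables and on the step lengths. As in [15], our bounds are polynomial in its magnitude.

We embed a gridworld $\mathcal G$ in a family $\mathcal G_\theta$, for $\theta\in[-1,1]$. After each step, with probability $|\theta|$, the point receives a *nudge*, which is an extra step of bounded length. For axis-parallel predicates, unit steps suffice. The nudge is chosen by an adversary if $\theta<0$ and by the agent if $\theta>0$. Thus $\mathcal G_0=\mathcal G$, negative $\theta$ gives a robust MDP, and positive $\theta$ gives an ordinary MDP. Let $V_\theta$ be the optimal value of $\mathcal G_\theta$ and $V^\pi_\theta$ the value of a policy $\pi$. Appendix A gives the formal definitions.

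## 3 CONTRIBUTIONS

**Small programs for stochastic gridworlds.** Our policies are decision trees with linear tests. They are deterministic and use no memory.

**Theorem 3.1.** *Fix $d$. Given a stochastic gridworld of dimension $d$, rationals $-1\le\alpha<\theta\le1$ and a rational $\varepsilon\in(0,1)$, one can compute a decision tree $\pi$ such that*
$$V^\pi_\theta\ \ge\ V_\alpha-\varepsilon\qquad\text{at every state.}$$
*The size of $\pi$ and the running time are polynomial in the bit length of the input, $D$ and $1/(\theta-\alpha)$.*

Take $\theta=0$ and $\alpha=-\delta$. In the original MDP, the tree then matches, up to $\varepsilon$, what any policy can guarantee against nudges of probability $\delta$. This adversary is weak. It changes each transition distribution by at most $\delta$ in total variation, it only moves the agent locally, and it may be forbidden to push the agent across any region boundary. Moreover, $\delta$ need not shrink as the grid or the horizon grows.

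For reachability from a given entry state, the dependence on $n$ disappears.

**Corollary 3.2.** *Fix $d$. Suppose that some policy reaches a target region of $\mathcal G_{-\delta}$ from the entry state within $H$ steps with probability at least $P$, whatever the adversary does. Then a decision tree reaches the target in $\mathcal G$ with probability at least $P-\varepsilon$. Its size is polynomial in $D$, $1/\delta$, $\log(H/\varepsilon)$ and the length of the description of $\mathcal G$, not counting $n$ or the constant terms of predicates.*

The bound of [15] is linear in the number of turns, whereas this one is polylogarithmic in the number of steps. On the other hand, [15] needs no robustness in its continuous deterministic setting.

**Near-optimal programs.** The value is monotone in $\theta$ and bounded, so it can rise sharply in only a few places. Everywhere else, we can compete with the true optimum.

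**Theorem 3.3.** *Fix $d$. For every stochastic gridworld of dimension $d$, entry state and rational $\varepsilon\in(0,1)$, there is a set $\Theta\subset[-1,1]$ of at most $2/\varepsilon+2$ points with the following property. Given a rational $\theta\notin\Theta$, an algorithm that does not know $\Theta$ computes a decision tree with $V^\pi_\theta\ge V_\theta-\varepsilon$ at the entry state. The size and running time are polynomial in the bit length of the input, $D$ and $1/\operatorname{dist}(\theta,\Theta)$.*

All but a fraction $\rho$ of $[-1,1]$ lies at distance at least $\varepsilon\rho/4$ from $\Theta$. Choosing the single number $\theta$ at random therefore makes near-optimal synthesis efficient with high probability, for every gridworld.

**The perturbation is necessary.**

**Theorem 3.4.** *Take $\theta=0$, $\alpha=-\delta$, $\varepsilon=1/2$ and $D=1$.*

1. *For every $d$ and $n$ there is a deterministic gridworld with $O_d(1)$ commands for which, with $\delta=1/(8(dn+2))$, every tree meeting the guarantee of Theorem 3.1 has at least $(n+1)^d$ leaves.*
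2. *For $d=3$, the running time cannot be made polynomial in the input length and $\log(1/\delta)$ unless $\mathrm P=\mathrm{PSPACE}$.*

Thus trees need size $\Omega_d(\delta^{-d})$, and with no perturbation they may need one leaf per grid point.

**Method.** We round the grid, randomly and without bias, to polylogarithmically many *anchors*. These are dense near the boundaries of predicates and sparse far from them. Adding up the rounding errors would cost a power of the horizon. Instead, we use nudges to cancel the errors before any predicate can detect them. A penalty function shows that the loss per step is then exponentially small in the resolution of the anchors.

Several ingredients have precedents. Unbiased rounding of states appears in [8, 20], and our rounding procedure is a lattice version of dependent rounding [4]. The nudges come from Graver's sign-compatible decompositions [5]. The penalty is a stochastic simulation function in the spirit of [7]. We use it to double variables as in [3] and to obtain a feedback by convolution as in [2]. What is new is an abstraction that respects an arbitrary arrangement of lattice predicates exactly, at all scales and over exponential horizons.

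The proofs are in Appendices B and C. When $\alpha+\theta<0$, the running time in Theorem 3.1 relies on a recent polynomial-time algorithm for explicit robust MDPs [18]. None of the size bounds depend on it.

**Future work.** We have not implemented the algorithm or optimized its exponents. It would be interesting to close the gap between the $\delta^{-d}$ lower bound and our construction, to learn whether the dependence on the horizon is needed, and to handle nonlinear predicates and updates such as `x := x + y`.

## REFERENCES

[1] O. Bastani, Y. Pu, and A. Solar-Lezama. 2018. Verifiable Reinforcement Learning via Policy Extraction. In *NeurIPS*.

[2] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin. 1997. Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control* 42.

[3] M. G. Crandall and P.-L. Lions. 1984. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.* 43.

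[4] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53.

[5] J. E. Graver. 1975. On the foundations of linear and integer linear programming I. *Math. Programming* 9.

[6] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28.

[7] A. A. Julius and G. J. Pappas. 2009. Approximations of stochastic hybrid systems. *IEEE Trans. Automat. Control* 54.

[8] H. J. Kushner and P. Dupuis. 2001. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer.

[9] M. Kwiatkowska, G. Norman, and D. Parker. 2011. PRISM 4.0: Verification of Probabilistic Real-Time Systems. In *CAV*.

[10] P. Liberatore. 2004. On Polynomial Sized MDP Succinct Policies. *J. Artif. Intell. Res.* 21.

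[11] J. Liu. 2017. Robust Abstractions for Control Synthesis: Completeness via Robustness for Linear-Time Properties. In *HSCC*.

[12] Y. Mansour, M. Moshkovitz, and C. Rudin. 2022. There is no Accuracy-Interpretability Tradeoff in Reinforcement Learning for Mazes. Preprint.

[13] M. Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

[14] M. L. Puterman. 1994. *Markov Decision Processes*. Wiley.

[15] G. Shabadi. Towards programmatic reinforcement learning: the case of deterministic gridworlds. Extended abstract.

[16] G. Shabadi, N. Fijalkow, and T. Matricon. 2024. Programmatic Reinforcement Learning: Navigating Gridworlds. arXiv:2402.11650.

[17] D. Soloveichik. 2008. Robust Stochastic Chemical Reaction Networks and Bounded Tau-Leaping. arXiv:0803.1030.

[18] M. Suilen and G. A. Pérez. 2026. The Complete Computational Complexity of Discounted Robust Markov Decision Processes. arXiv:2612.22698.

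[19] R. S. Sutton and A. G. Barto. 2018. *Reinforcement Learning: An Introduction*. MIT Press.

[20] A. B. Z. Zhang and I. Gurvich. 2020. A Low-rank Approximation for MDPs via Moment Coupling. arXiv:2009.08966.

## A STOCHASTIC GRIDWORLDS WITH LINEAR PREDICATES

Throughout, $\|\cdot\|$ is the maximum norm.

*Definition A.1 (Stochastic gridworld).* A stochastic gridworld $\mathcal G$ has the following components, all with rational data.

1. A state space $S=Q\times X$, where $Q$ is an explicitly listed finite set and $X=\{0,\dots,n\}^d$ with $n\ge1$.
2. Predicates $\ell_i(x)>0$ for $1\le i\le k$, where $\ell_i(x)=a_i\cdot x-b_i$, the *normal* $a_i$ is a nonzero integer vector, and $b_i\in\mathbb Z+\frac12$. They include the $2d$ axis-parallel predicates defining $X$.
3. A list of commands. A command $c$ has a guard, a reward $R_c\in[0,1]$, and a finitely supported distribution $P_c$ on outcomes $(q',\xi)\in Q\times\mathbb Z^d$. The guard is a Boolean formula in the control state and the predicates. Every state enables some command, and every outcome of a command enabled at $(q,x)$ satisfies $x+\xi\in X$.
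4. A discount factor $\gamma\in(0,1)$.

Half-integer constants express both strict and weak integer inequalities. We assume $|b_i|\le d\|a_i\|n+\frac12$, since larger constants can be clipped without changing any truth value on $X$.

For $g,u\in\mathbb Z^d$, write $g\sqsubseteq u$ if $a_i\cdot g$ lies between $0$ and $a_i\cdot u$, inclusive, for every $i$.

*Definition A.2 (Nudges).* A gridworld comes with a finite set $\mathcal E=-\mathcal E\subset\mathbb Z^d$ containing $0$, such that every $u\in\mathbb Z^d$ is a sum of vectors $g\in\mathcal E$ with $g\sqsubseteq u$. It also has a Boolean formula saying whether a nudge $e\in\mathcal E$ is *blocked* at $(q,z)$, in terms of $q$, $e$ and the truth values of the predicates at $z$ and $z+e$. Nudges that leave $X$ must be blocked, and nudges that change no truth value must not be. We write $z\oplus e$ for $z$ if the nudge is blocked and for $z+e$ otherwise, leaving the control state implicit.

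Let $D\ge1$ be an integer bounding the norms of all normals, increments $\xi$ and nudges. For axis-parallel predicates, $\mathcal E$ can consist of $0$ and the signed unit vectors. Short nudges exist in general.

**Lemma A.3.** *If all normals have norm at most $A$, one can take $\mathcal E=\{e\in\mathbb Z^d:\|e\|\le d!\,A^{d-1}\}$.*

*Proof.* Given $u$, consider the cone of vectors $v$ such that each $a_i\cdot v$ is zero or has the sign of $a_i\cdot u$. It is pointed because the normals span $\mathbb R^d$. By Cramer's rule, its extreme rays have integer generators of norm at most $(d-1)!A^{d-1}$. By Carathéodory's theorem, $u=\sum\lambda_jv_j$ for at most $d$ such generators, with $\lambda_j\ge0$.

Take $\lfloor\lambda_j\rfloor$ copies of each $v_j$, together with the integer vector $\sum(\lambda_j-\lfloor\lambda_j\rfloor)v_j$. These vectors lie in $\mathcal E$ and in the cone, and their sum is $u$. Hence each of them is $\sqsubseteq u$. □

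*Definition A.4 (The game $\mathcal G_\theta$).* At $(q,x)$, the agent picks an enabled command $c$. A nudge $e\in\mathcal E$ is then picked by the agent if $\theta\ge0$ and by the adversary otherwise. An outcome $(q',\xi)$ is drawn from $P_c$. The next state is $(q',(x+\xi)\oplus e)$ with probability $|\theta|$, and $(q',x+\xi)$ otherwise. The agent's payoff is the expectation of $(1-\gamma)\sum_{t\ge0}\gamma^tR_{c_t}$.

For $F:S\to[0,1]$, put
$$T_\theta F(q,x;c,e)=(1-\gamma)R_c+\gamma\,\mathbb E[F(\text{next state})].$$
The Bellman operator $T_\theta F(q,x)$ is obtained by applying $\max_c\max_e$ if $\theta\ge0$, and $\max_c\min_e$ if $\theta\le0$. It is a monotone $\gamma$-contraction. As usual for finite discounted games, its fixed point $V_\theta$ is the optimal value over all history-dependent randomized policies.

The nudge contributes $\gamma|\theta|\,\mathbb E[F(q',(x+\xi)\oplus e)-F(q',x+\xi)]$ to $T_\theta F(q,x;c,e)$. This vanishes for $e=0$, so its maximum over $e$ is nonnegative and its minimum is nonpositive. It follows that $T_\theta F$, and hence $V_\theta$, is nondecreasing in $\theta$.

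*Example A.5 (LINGRID).* The discrete gridworlds of [15] have $d=2$ and one deterministic command per enabled direction. An idle command covers dead ends, and the target leads to an absorbing control state of reward 1. Random outcomes give slippery versions.

*Example A.6 (Windy gridworlds).* Give each region one command, representing a random wind, and block nudges into obstacles. For $\theta>0$, the game $\mathcal G_\theta$ is a windy gridworld in the style of [19], in which the agent's own move succeeds with probability $\theta$. The wind may be much stronger than the agent.

## B ANCHOR-BASED POLICIES

Fix the input of Theorem 3.1, and put $\delta=\theta-\alpha$ and $\mu=(\alpha+\theta)/2$. We use three geometric constants:
$$\Delta=d!\,D^d,\qquad B=2dD^2,\qquad C=B+2d\Delta(\Delta+B).$$
Here $\Delta$ bounds the absolute determinant of any $d$ normals. One round moves the point by a vector of norm at most $2D$, so it changes each $\ell_i$ by at most $B$. The remaining parameters are
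$$\sigma=\frac{\delta}{4d},\qquad \tau=\frac{\varepsilon(1-\gamma)}{4k},\qquad K=\Big\lceil\frac{6C}{\sigma}\Big\rceil,$$
$$M=2K\lceil\log_2(1/\tau)\rceil,\qquad L=8BKM,\qquad \eta=\frac1{4L}.$$
Below, "polynomial" has the meaning of Theorem 3.1. In particular, $M$ and $1/\eta$ are polynomial.

### B.1 Rounding to anchors

Define $\kappa_0=0$ and $\kappa_{j+1}=\kappa_j+1+\lfloor\eta\kappa_j\rfloor$, stopping at the first term exceeding $2dDn+1$. The integers $\pm\kappa_j$ are the *cut points*. Since $\kappa_{j+1}\ge(1+\eta)\kappa_j$, there are $O(\eta^{-1}\log(2dDn))$ of them.

Two lattice points lie in the same *cell* if, for every $i$, their values of $\ell_i$ lie between the same consecutive cut points. As $0$ is a cut point, predicates are constant on cells. In particular, the cell of a point of $X$ is contained in $X$. Two half-integers between $\kappa_j$ and $\kappa_{j+1}$ differ by at most $\eta\kappa_j$. Therefore
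$$|a_i\cdot(z-z')|\le\eta\min(|\ell_i(z)|,|\ell_i(z')|)\qquad\text{for }z,z'\text{ in the same cell.}\tag{1}$$

*Definition B.1 (Anchor).* A point $y\in X$ is an anchor if there are $d$ predicates with linearly independent normals whose values $\ell_i(y)$ are each within $\Delta$ of a cut point. Let $Y$ be the set of anchors.

An anchor is determined by these $d$ predicates and their values. Hence $Y$ can be listed in polynomial time by solving linear systems, and for fixed $d$,
$$|Y|=O\Big(\big(kD^{O(d)}\delta^{-2}\log(2n)\log(1/\tau)\big)^d\Big).$$

**Lemma B.2.** *For each $z\in X$, one can compute in polynomial time the distribution of a random anchor $\operatorname{Round}(z)$ in the cell of $z$, taking at most $2^d$ values, with $\mathbb E\operatorname{Round}(z)=z$. Moreover, if $\|z-y\|\le2D$ for some anchor $y$, then*
$$\mathbb E\,|a_j\cdot(\operatorname{Round}(z)-z)|\le C-B\qquad\text{for all }j.\tag{2}$$

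*Proof.* We make $d$ random moves inside the cell. We maintain a set $I$, initially empty, of predicates with independent normals whose current values are within $\Delta$ of cut points.

While $|I|<d$, extend the normals of $I$ to $d-1$ independent normals. Let $w$ be the nonzero integer vector such that, for all $a$, the product $a\cdot w$ is the determinant of $a$ and these normals. Then $a_i\cdot w=0$ for $i\in I$, and $|a_j\cdot w|\le\Delta$ for all $j$.

At the current point $p$, let $m_+,m_-\ge0$ be the largest integers such that $p+m_+w$ and $p-m_-w$ lie in the cell. If both are zero, stay at $p$. Otherwise move to the first point with probability $m_-/(m_++m_-)$, and to the second with the remaining probability. This move has mean zero and preserves $\ell_i$ for $i\in I$.

From the new point, one of the steps $\pm w$ leaves the cell. So some $\ell_j$ with $a_j\cdot w\ne0$ is within $\Delta$ of a cut point. Its normal is independent of those of $I$, and we add $j$ to $I$. After $d$ moves we are at an anchor.

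For (2), take $d$ predicates witnessing that $y$ is an anchor. Let $\ell_i$ be one of them and $\kappa$ its nearby cut point. Rounding does not change the sign of $\ell_i-\kappa$, so
$$\mathbb E\,|\ell_i(\operatorname{Round}(z))-\kappa|=|\ell_i(z)-\kappa|\le\Delta+B.$$
Thus $\mathbb E|a_i\cdot(\operatorname{Round}(z)-z)|\le2(\Delta+B)$. By Cramer's rule, every normal $a_j$ is a combination of these $d$ normals with coefficients of absolute value at most $\Delta$. This gives (2). □

The point of (2) is that cells can be exponentially wide, yet the expected rounding error after a step from an anchor stays bounded.

For $U:Q\times Y\to[0,1]$, define its extension to $S$ by $\bar U(q,z)=\mathbb E\,U(q,\operatorname{Round}(z))$. The map sending $U$ to the restriction of $T_\mu\bar U$ to $Q\times Y$ is a $\gamma$-contraction. From now on, $U$ denotes its fixed point:
$$U(q,y)=T_\mu\bar U(q,y)\qquad(q\in Q,\ y\in Y).\tag{3}$$
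This is the value of the *anchor game*, in which every round of $\mathcal G_\mu$ is followed by rounding.

### B.2 Correcting errors with nudges

*Definition B.3.* Points $x,x'\in X$ are *aligned* if, for every $i$, the numbers $\ell_i(x)$ and $\ell_i(x')$ are equal, or both exceed $B$, or both are below $-B$. A random vector $g\in\mathcal E$ *corrects* $u\in\mathbb Z^d$ if $g\sqsubseteq u$ always, and $\mathbb E|a_i\cdot g|\ge\sigma$ whenever $a_i\cdot u\neq0$.

By the symmetry of $\mathcal E$, a vector $g$ corrects $u$ exactly when $-g$ corrects $-u$. The next lemma turns a difference in nudge probability into a correction.

**Lemma B.4.** *Let $\beta,\beta'\in[-1,1]$ satisfy $\beta'-\beta\ge\delta/2$. Let $x,x'$ be aligned, $q\in Q$, and $F,F':S\to[0,1]$. There is a random triple $(q',v,v')$, with $\|v\|,\|v'\|\le2D$ and $x+v,\,x'+v'\in X$, such that $v'-v$ corrects $x-x'$ and*
$$T_\beta F(q,x)-T_{\beta'}F'(q,x')\le\gamma\,\mathbb E\big[F(q',x+v)-F'(q',x'+v')\big].$$

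*Proof.* If $\beta<0<\beta'$, replace whichever of the two is closer to zero by zero. This can only increase the left side. We may thus assume that $0\le\beta<\beta'$ or $\beta<\beta'\le0$, with $\beta'-\beta\ge\delta/4$.

Write $u=x-x'$ as a sum of nudges $\sqsubseteq u$. Choose a maximal linearly independent set of summands, and let $g^\circ$ be uniform on it. If $u=0$, take $g^\circ=0$. Since $u$ is in the span of this set, $\mathbb E|a_i\cdot g^\circ|\ge1/d$ whenever $a_i\cdot u\ne0$.

By alignment, $x+w$ and $x'+w$ satisfy the same predicates whenever $\|w\|\le2D$. Hence the two states enable the same commands and, after a common outcome, block the same nudges. The nudges $\pm g^\circ$ are not blocked after such an outcome. Indeed, they preserve $\ell_i$ when $a_i\cdot u=0$, and no other predicate can change its truth value within one round.

We now couple the two states, giving them the same command and the same outcome $(q',\xi)$. The nudges are drawn independently of the outcome, and $v,v'$ are the resulting total displacements.

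*Case $0\le\beta<\beta'$.* Let $(c,e)$ attain $T_\beta F(q,x)$. With probability $\beta$, nudge both points by $e$. With probability $\beta'-\beta$, nudge only the second point, by $g^\circ$. Otherwise nudge neither. The first point plays an optimal round of $\mathcal G_\beta$. The second plays a round of $\mathcal G_{\beta'}$ in which the agent randomizes between $e$ and $g^\circ$.

*Case $\beta<\beta'\le0$.* Let $c$ attain $T_\beta F(q,x)$, and let $e$ minimize $T_{\beta'}F'(q,x';c,e)$. With probability $|\beta'|$, nudge both points by $e$. With probability $\beta'-\beta$, nudge only the first point, by $-g^\circ$. Otherwise nudge neither. The first point plays an optimal command of $\mathcal G_\beta$ against a randomizing adversary. The second plays $c$ in $\mathcal G_{\beta'}$ against a best response.

In both cases,
$$T_\beta F(q,x)\le(1-\gamma)R_c+\gamma\,\mathbb EF(q',x+v),$$
$$T_{\beta'}F'(q,x')\ge(1-\gamma)R_c+\gamma\,\mathbb EF'(q',x'+v').$$
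Subtracting gives the inequality. Finally, $v'-v$ is $g^\circ$ with probability $\beta'-\beta\ge\delta/4$ and is zero otherwise, so it corrects $u$. □

We next measure how close an error is to being detected by a predicate. Let $\psi:\mathbb R\to(0,\infty)$ interpolate linearly between the values
$$\psi(j/M)=(1+1/K)^{j-M},\qquad j\in\mathbb Z.$$
The function $\psi$ is strictly increasing and $\psi(1)=1$. Since $(1+1/K)^K\ge2$, we have $\psi(1/2)\le\tau$. Consecutive slopes have ratio $1+1/K$. So if $\omega>0$ is the slope of a piece containing $r$, then
$$\psi(r')-\psi(r)\le\omega\Big(r'-r+\frac{|r'-r|}{K}\Big)\qquad\text{whenever }|r'-r|\le\frac1M.\tag{4}$$

*Definition B.5 (Penalty).* For an integer $t\ge0$ and a real $s>0$, let
$$\varphi(t,s)=\begin{cases}0&\text{if }t=0,\\ \psi\big((Kt+L)/s\big)&\text{if }t\ge1.\end{cases}$$
For $x\in X$ and $y\in Y$, let
$$\Phi(x,y)=\sum_{i=1}^k\varphi\big(|a_i\cdot(x-y)|,\ |\ell_i(y)|\big).$$

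If $1\le t\le\eta s$, then $s\ge4L$ and $(Kt+L)/s\le K\eta+\frac14\le\frac12$. Hence
$$\varphi(t,s)\le\tau\qquad\text{whenever }t\le\eta s.\tag{5}$$
In particular, by (1), $\Phi(x,y)\le k\tau$ when $x$ and $y$ share a cell.

The following lemma is the heart of the proof. It says that a correction outweighs the rounding noise for all predicates at once, whatever their distances from the current point.

**Lemma B.6.** *Let $x\in X$ and $y\in Y$ satisfy $\Phi(x,y)<1$. Then $x$ and $y$ are aligned. Suppose further that $v,v'$ are random vectors of norm at most $2D$, with $x+v,\,y+v'\in X$, such that $v'-v$ corrects $x-y$. If $y'=\operatorname{Round}(y+v')$ is drawn with fresh randomness, then*
$$\mathbb E\,\Phi(x+v,y')\le\Phi(x,y)+k\tau.$$

*Proof.* Put $g=v'-v$ and $z=y+v'$. Fix $i$, and write
$$t=|a_i\cdot(x-y)|,\qquad s=|\ell_i(y)|,\qquad t'=|a_i\cdot(x+v-y')|,\qquad s'=|\ell_i(y')|.$$
We check alignment for this predicate and prove $\mathbb E\varphi(t',s')\le\varphi(t,s)+\tau$. Summing over $i$ then gives the lemma. Note that
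$$x+v-y'=(x-y)-g-(y'-z).$$

Suppose first that $t=0$. Then $\ell_i(x)=\ell_i(y)$ and $a_i\cdot g=0$. By (1), $t'=|a_i\cdot(y'-z)|\le\eta s'$, so (5) gives $\varphi(t',s')\le\tau$.

Now suppose that $t\ge1$, and put $r=(Kt+L)/s$. Since $\psi(r)<1$, we have $0<r<1$ and $s>Kt+L$. Thus $\ell_i(x)$ and $\ell_i(y)$ have the same sign and absolute values above $L\ge B$, as alignment requires.

Let $\chi$ be the sign of $a_i\cdot(x-y)$, and set
$$h=\chi\,a_i\cdot g,\qquad \zeta=\chi\,a_i\cdot(y'-z),\qquad J=B+|\zeta|.$$
Then $t'=|t-h-\zeta|$ and $|s'-s|\le J$. Because $g$ corrects $x-y$, we have $0\le h\le\min(t,B)$ and $\mathbb Eh\ge\sigma$. Lemma B.2 gives $\mathbb E\zeta=0$ and $\mathbb EJ\le C$. By (1), $|\zeta|\le\eta(s+B)\le s/(2L)$. Using $s>L$, we obtain
$$J\le\frac{2Bs}{L}=\frac{s}{4KM},\qquad\text{and hence}\qquad s'\ge\frac s2.\tag{6}$$

To remove the absolute value from $t'$, define
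$$r'=\frac{K(t-h-\zeta)+L}{s'}.$$
If $t-h-\zeta\ge1$, then $\varphi(t',s')=\psi(r')$. Otherwise $\zeta\ge t-h\ge0$, so $t'\le|\zeta|\le\eta s'$ and (5) applies. In either case,
$$\varphi(t',s')\le\psi(r')+\tau.\tag{7}$$

It remains to show $\mathbb E\psi(r')\le\psi(r)$. Since $Kt+L=rs$,
$$r'-r=\frac{\Lambda}{s'},\qquad\text{where}\quad\Lambda=-K(h+\zeta)-r(s'-s).$$
We have $|\Lambda|\le2KJ$ and $\mathbb E\Lambda\le-K\sigma+C$. By (6),
$$|r'-r|\le\frac{4KJ}{s}\le\frac1M,\qquad\qquad\Big|\frac{\Lambda}{s'}-\frac{\Lambda}{s}\Big|=|r'-r|\,\frac{|s'-s|}{s}\le\frac Js.$$
Thus (4) applies and gives
$$\mathbb E\psi(r')-\psi(r)\le\omega\,\mathbb E\Big[\frac\Lambda s+\frac Js+\frac{4J}{s}\Big]\le\frac{\omega}{s}\,(6C-K\sigma)\le0.$$
Together with (7), this proves the claim. □

### B.3 Comparing the gridworld with the anchor game

We spend half of the gap $\theta-\alpha$ in passing to the anchor game, and the other half in coming back. Recall that $k\tau=(1-\gamma)\varepsilon/4$.

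**Lemma B.7.** *For all $q\in Q$, $x\in X$ and $y\in Y$,*
$$V_\alpha(q,x)\le U(q,y)+\Phi(x,y)+\varepsilon/4.$$

*Proof.* Let $m$ be the maximum of $V_\alpha(q,x)-U(q,y)-\Phi(x,y)$, and let $(q,x,y)$ attain it. If $\Phi(x,y)\ge1$, then $m\le0$. Otherwise $x$ and $y$ are aligned. Apply Lemma B.4 to $V_\alpha$ at $x$ with $\beta=\alpha$, and to $\bar U$ at $y$ with $\beta'=\mu$. Let $y'=\operatorname{Round}(y+v')$. By (3), the definition of $m$ and Lemma B.6,
$$\begin{aligned}
m+\Phi(x,y)&=T_\alpha V_\alpha(q,x)-T_\mu\bar U(q,y)\\
&\le\gamma\,\mathbb E\big[V_\alpha(q',x+v)-U(q',y')\big]\\
&\le\gamma\big(m+\mathbb E\,\Phi(x+v,y')\big)\\
&\le\gamma\big(m+\Phi(x,y)\big)+k\tau.
\end{aligned}$$
Therefore $m\le m+\Phi(x,y)\le\varepsilon/4$. □

We now score each state by its best anchor:
$$W(q,x)=\max\Big\{0,\ \max_{y\in Y}\big(U(q,y)-\Phi(x,y)-\varepsilon/4\big)\Big\}.\tag{8}$$
This function takes values in $[0,1]$.

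**Lemma B.8.** *At every state, $V_\alpha-\varepsilon\le W\le T_\theta W$.*

*Proof.* Given $(q,x)$, choose an anchor $y$ in the cell of $x$, which exists by Lemma B.2. Then $\Phi(x,y)\le k\tau\le\varepsilon/4$, and Lemma B.7 gives
$$W(q,x)\ge V_\alpha(q,x)-2\Phi(x,y)-\varepsilon/2\ge V_\alpha(q,x)-\varepsilon.$$

The second inequality is immediate if $W(q,x)=0$. Otherwise let $y$ attain the maximum in (8), so that $\Phi(x,y)<1$. Apply Lemma B.4 to $\bar U$ at $y$ with $\beta=\mu$, and to $W$ at $x$ with $\beta'=\theta$. Call the resulting displacements $v_y$ and $v_x$. Then $v_x-v_y$ corrects $y-x$, so $v_y-v_x$ corrects $x-y$. Let $y'=\operatorname{Round}(y+v_y)$. By (3), (8) and Lemma B.6,
$$\begin{aligned}
U(q,y)-T_\theta W(q,x)&\le\gamma\,\mathbb E\big[U(q',y')-W(q',x+v_x)\big]\\
&\le\gamma\big(\mathbb E\,\Phi(x+v_x,y')+\varepsilon/4\big)\\
&\le\Phi(x,y)+k\tau+\gamma\varepsilon/4\\
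&=\Phi(x,y)+\varepsilon/4.
\end{aligned}$$
Rearranging gives $W(q,x)\le T_\theta W(q,x)$. □

**Theorem B.9.** *Let $\pi$ be a memoryless policy whose choice at each state attains the agent's maximum in $T_\theta W$. Then*
$$V_\alpha-\varepsilon\le W\le V^\pi_\theta\le V_\theta.$$

*Proof.* Let $T^\pi_\theta$ be the Bellman operator with the agent's choices fixed to $\pi$. It is a monotone contraction with fixed point $V^\pi_\theta$. By Lemma B.8, $W\le T_\theta W=T_\theta^\pi W$. Iterating $T^\pi_\theta$ gives $W\le V_\theta^\pi$. The first inequality is part of Lemma B.8, and the last holds for every policy. □

### B.4 Programmatic representation of the policy

Our programs follow Grammar 1. A choice is a command, accompanied by a nudge when $\theta>0$.

```
P    ::= DO choice  |  IF test THEN P ELSE P
test ::= q = constant  |  w·x ≤ b        (w and b rational)
```
Grammar 1. Decision trees for stochastic gridworlds.

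```
Algorithm 1: Synthesizing a decision tree
Input: a gridworld and rationals α < θ, ε
1. List the cut points and the anchors.
2. Build the anchor game and compute its value U.
3. Define W by (8).
4. Return W and a tree attaining the maximum in T_θ W.
```

*Proof of Theorem 3.1.* Correctness is Theorem B.9. We bound the cost of steps 2 and 4.

*Solving the anchor game.* By Lemma B.2, the game can be written out in polynomial time. Once optimal memoryless choices are fixed, $U$ solves a rational linear system of polynomial size, so it has polynomial bit length. If $\mu\ge0$, the game is an MDP and linear programming computes $U$ [14].

If $\mu<0$, we use the following result of Suilen and Pérez [18, Theorem 16], which builds on a fixed-point algorithm quoted there as Theorem 10. Consider an explicit discounted MDP in which an adversary picks, independently for each state–action pair, a transition distribution from a rational polytope given by halfspaces. Its exact optimal value is computable in polynomial time, even when the discount factor is in binary.

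To put the anchor game in this form, split each round into two and use the discount factor $\gamma'=(1+\gamma)/2$, for which $\gamma'^2\ge\gamma$. In the first half, the agent picks $c$ and receives $(1-\gamma)R_c$, and the adversary picks any distribution on the intermediate states $(q,y,c,e)$ with $e\in\mathcal E$. The second half pays nothing. It performs the transition of the anchor game with probability $\gamma/\gamma'^2$, and otherwise enters a sink of reward zero. On $Q\times Y$, the resulting Bellman equation is (3).

*Building the tree.* Any $m$ linear tests in $\mathbb R^d$ have $O(m^d)$ realizable joint outcomes. Performing them in sequence, and pruning unrealizable branches by linear programming, gives a tree with $O(m^{d+1})$ nodes. After branching on $q$, we apply this construction in three successive stages. Each stage uses polynomially many tests below each leaf of the previous one.

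1. For every integer vector $v$ with $\|v\|\le2D$, test all predicates at $x+v$. For all such $v$, all $i$ and all $y\in Y$, compare $a_i\cdot(x+v-y)$ with $0$ and with the numbers $\pm(j|\ell_i(y)|/M-L)/K$ for $0\le j\le M$. This determines the enabled commands and the blocked nudges. Each relevant $\Phi(x+v,y)$ is now either a known affine function of $x$, or known to be at least 1. In the latter case $y$ can be ignored in (8).
2. For each $q'$ and each $v$ with $x+v\in X$, compare pairwise the affine functions whose maximum defines $W(q',x+v)$. Each of these values of $W$ is now a known affine function of $x$.
3. Each quantity $T_\theta W(q,x;c,e)$ is therefore a known affine function. Comparing them pairwise determines an optimal choice, which labels the leaf.

Each stage multiplies the size by a polynomial, and all coefficients have polynomial bit length. □

*Proof of Corollary 3.2.* Add two absorbing control states, `win` and `lose`, with reward 1 in `win` and reward 0 everywhere else. Send target states to `win`. Send all other states at distance more than $2DH$ from the entry point to `lose`. These transitions have increment zero.

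If $n>4DH+2D$, restrict the grid to a cube of that side containing all grid points within $2DH+D$ of the entry point. Block nudges that leave the cube, translate it to the origin, and clip the constant terms. All new predicates have signed unit vectors as normals, so $\mathcal E$ still satisfies Definition A.2. Until the target is reached, the first $H$ rounds are unaffected.

Take $1-\gamma=\varepsilon/(2H+2)$. At the entry state, $V_{-\delta}\ge P\gamma^{H+1}\ge P-\varepsilon/2$. Apply Theorem 3.1 with $\alpha=-\delta$, $\theta=0$ and accuracy $\varepsilon/2$. The resulting tree, written in the translated coordinates, has the claimed size. Its payoff is at least $P-\varepsilon$, and this payoff is at most its probability of reaching the target in $\mathcal G$. □

### B.5 From robust to near-optimal policies

*Proof of Theorem 3.3.* Let $f(\beta)$ be the value of $V_\beta$ at the entry state. The function $f:[-1,1]\to[0,1]$ is nondecreasing. Let $\Theta$ consist of $\pm1$ and the points
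$$\theta_j=\inf\{\beta:f(\beta)\ge j\varepsilon/2\},$$
for those integers $1\le j\le2/\varepsilon$ for which the set is nonempty. If $\delta<\operatorname{dist}(\theta,\Theta)$, then
$$f(\theta+\delta)-f(\theta-\delta)\le\varepsilon/2.\tag{9}$$
Otherwise some $j$ would satisfy $f(\theta-\delta)<j\varepsilon/2\le f(\theta+\delta)$, placing $\theta_j$ within $\delta$ of $\theta$.

The algorithm tries $\delta=\frac12,\frac14,\dots$, skipping values for which $\theta\pm\delta$ leaves $[-1,1]$. It runs Algorithm 1 with accuracy $\varepsilon/4$ on the pairs $(\theta-\delta,\theta)$ and $(\theta,\theta+\delta)$. Let $\pi$ be the first tree, and let $w_-$ and $w_+$ be the values of the two functions $W$ at the entry state. At that state, Theorem B.9 gives
$$f(\theta-\delta)-\varepsilon/4\le w_-\le V^\pi_\theta,\qquad f(\theta)-\varepsilon/4\le w_+\le f(\theta+\delta).$$
The algorithm returns $\pi$ as soon as $w_+-w_-\le3\varepsilon/4$. In that case,
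$$V_\theta^\pi\ge w_+-3\varepsilon/4\ge f(\theta)-\varepsilon.$$
By (9), the stopping condition holds once $\delta<\operatorname{dist}(\theta,\Theta)$. The bounds now follow from Theorem 3.1. □

## C LOWER BOUNDS

Both constructions are deterministic, with axis-parallel predicates and unit nudges. The agent makes one guess in the first round and has no further choices. In the unperturbed gridworld, the guess is checked within $H$ rounds. The play then enters an absorbing state of reward 1 if the guess was right, and of reward 0 if it was wrong. No other rewards are paid.

Take $\delta=1-\gamma=1/(8H)$. With probability $(1-\delta)^H$, no nudge occurs in the first $H$ rounds. Guessing correctly therefore shows that
$$V_{-\delta}\ge(1-\delta)^H\gamma^H\ge3/4$$
at each state where a guess is made. Hence every tree with $V_0^\pi\ge V_{-\delta}-1/2$ must guess correctly.

*Proof of Theorem 3.4.* For (1), the agent at $(\texttt{start},x)$ guesses a vector $w\in\{0,1\}^d$, which is stored in the control state. While $x\ne0$, the gridworld decrements the first nonzero coordinate $x_j$ and flips $w_j$. The guess is accepted if $w=0$ when $x=0$. So the right guess is $x\bmod2$, and we can take $H=dn+2$.

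The points reaching a given leaf in control state `start` are the grid points of a convex set. Suppose that this set contains distinct grid points $x$ and $x'$. Divide $x'-x$ by the greatest common divisor of its entries to obtain $v$. Then $x+v$ lies on the segment from $x$ to $x'$, so it reaches the same leaf. But $v$ has an odd entry, so $x$ and $x+v$ require different guesses. Thus each of the $(n+1)^d$ points needs its own leaf.

For (2), take a polynomial-space Turing machine deciding a PSPACE-complete language, together with an input. The standard simulation by counters [13] stores the two halves of the tape in two counters, and uses a third for multiplication and division by constants. It needs polynomially many control states, including those that load the input. Its counter values and running time have explicit bounds $n$ and $H-2$ of polynomial bit length.

This counter machine is a gridworld of dimension 3 with $D=1$. Any attempt to leave the grid is sent to the losing state. At the entry state, where all counters are zero, let the agent guess whether the machine accepts. The first action of the synthesized tree then decides the language. Since $\log(1/\delta)$ is polynomial, a synthesis algorithm polynomial in the input length and $\log(1/\delta)$ would give $\mathrm P=\mathrm{PSPACE}$. □
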